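\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\D}{\mathsf D}
\newcommand{\Ecal}{\mathcal E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\prox}{\operatorname{prox}}

\title{\bf Stale Gradients, a Golden-Ratio Threshold:\\
The Exact Step-Size Limit of SAGA}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stored gradients remove the noise of stochastic optimization at the solution,
but they also feed old errors back into new updates. We determine how large a
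step SAGA can take before this feedback becomes unstable. For an average of
$n$ convex $L$-smooth losses, the existing theory covers steps
$\gamma<1/(2L)$, a range that has been suggested to be tight. We show that the
true limit is $\gamma L=(\sqrt5-1)/2$. Up to and including this value, SAGA
converges almost surely on every such problem with $n\ge3$, with any convex
proximal term. For every larger value, it diverges almost surely on a
least-squares problem with a nearly orthogonal design, although its mean
iterate converges. For each fixed $n\ge3$, we also obtain the exact threshold
for mean-square convergence on strongly convex problems. It is the positive
root of a quadratic equation, and an orthogonal design attains it. The usual
sublinear and linear rates hold throughout the stable range.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Variance reduction is a standard way to train convex models on finite data
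sets. By reusing past gradients, methods such as SAG, SVRG, and SAGA converge
with a constant step while evaluating only a few gradients per iteration on
average \citep{schmidt2017,johnson2013,defazio2014}. SAGA is among the most
widely used, because its gradient estimate is unbiased, it accepts nonsmooth
regularizers, and its only tuning parameter is the step size
\citep{gower2020}. For gradient descent on convex $L$-smooth functions, the
admissible steps are exactly those below $2/L$. We know of no comparable
characterization for SAGA.

This paper answers the following question: \emph{what is the largest constant
step with which SAGA converges on every smooth convex finite sum?} The
original analysis uses $\gamma=1/(3L)$, or $\gamma=1/(2(\mu n+L))$ for
$\mu$-strongly convex components \citep{defazio2014}. \citet{morin2019} prove
almost-sure convergence for all $\gamma<1/(2L)$ and remark that this bound
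appears to be tight. The recent analysis of \citet{lei2026} has the same
range. Other work treats general memory rules, sampling schemes, mini-batches,
and high-probability bounds
\citep{hofmann2015,qian2019,gazagnadou2019,zhu2026}. To our knowledge, none of
it passes $1/(2L)$ for the basic method on general convex losses, and none
gives a matching divergent example.

The answer cannot be read from the mean dynamics. On a quadratic, the expected
SAGA iterate performs gradient descent. Instability enters through the
variance: refreshing a stale gradient moves the iterate, which makes the table
stale again. We call this loop \emph{table feedback}. For orthogonal least
squares its strength can be computed exactly, and it balances the dissipation
when
\begin{equation}
\label{eq:threshold}
 a\Bigl(1+\frac{n-1}{n}\,a\Bigr)=\frac{2n}{2n-1},\qquad a=\gamma L .
\end{equation}
The positive root $a_n$ decreases to $\varphi=(\sqrt5-1)/2\approx0.618$. Our
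main result is that no convex losses and no proximal term can lower this
threshold. We also show that beyond $\varphi$ the instability can affect
almost every run.

The upper bound compares the random table with an exponential average of
\emph{all} past component gradients, a quantity that the algorithm never
computes. Applying convexity against exponential averages is an instance of
the multiplier method of \citet{zames1968}, which \citet{lessard2016} brought
to optimization. \citet{hu2017} analyze SAGA with quadratic constraints and
jump-system theory. The additional ingredient here is an exact identity that
links the random table to its averaged counterpart. For the lower bound, the
obstacle is the familiar gap between moment growth and typical growth in
random linear recursions \citep{kesten1973,hodgkinson2021}. For SGD on large
random designs, concentration closes this gap over bounded time intervals
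\citep{paquette2021}. We need an infinite horizon on one fixed problem, and we
obtain it by coupling the samples through two incoherent bases
\citep{donoho2001}. Our \textbf{contributions} are as follows.
\begin{itemize}[leftmargin=*,noitemsep]
 \item Section~\ref{sec:setup} identifies the critical step.
 Proposition~\ref{prop:orthogonal} gives an exact drift for orthogonal least
 squares and rules out mean-square convergence for $\gamma L\ge a_n$.
 \item Section~\ref{sec:identities} derives identities for the table
 (Lemma~\ref{lem:table}) and for the proximal iterates
 (Lemma~\ref{lem:iterates}) that hold on every instance.
 \item Section~\ref{sec:stability} combines them into a Lyapunov function
 (Proposition~\ref{prop:lyapunov}). For every $\gamma L<a_n$, this yields
 finite total variance (Proposition~\ref{prop:variance}), almost-sure
 convergence, and convergence rates (Theorem~\ref{thm:convergence}).
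 \item Section~\ref{sec:divergence} proves almost-sure divergence for every
 $\gamma L>\varphi$ (Theorem~\ref{thm:divergence}).
 Corollary~\ref{cor:exact} states the resulting characterization.
\end{itemize}

\section{SAGA and its critical step}
\label{sec:setup}

An \emph{instance} is a problem
\[
 \min_{x\in\R^d}F(x)=f(x)+R(x),\qquad f=\frac1n\sum_{i=1}^n f_i,\qquad n\ge3,
\]
where each $f_i$ is convex with $L$-Lipschitz gradient, $R$ is proper, closed,
and convex, and a minimizer $x_\star$ exists. SAGA maintains an iterate $x_t$
and a table $g_t=(g_t[1],\dots,g_t[n])$ of vectors. It draws independent
uniform indices $i_t$ and sets
\begin{equation}
\label{eq:saga}
 v_t=\nabla f_{i_t}(x_t)-g_t[i_t]+\frac1n\sum_j g_t[j],\qquad
 x_{t+1}=\prox_{\gamma R}(x_t-\gamma v_t).
\end{equation}
It then overwrites entry $i_t$ of the table with $\nabla f_{i_t}(x_t)$. Our
convergence results allow any $x_0\in\operatorname{dom}R$ and any initial
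table. Our counterexamples work for both \emph{standard tables}, namely
$g_0[i]=0$ and $g_0[i]=\nabla f_i(x_0)$.

Throughout, we use the constants
\begin{equation}
\label{eq:constants}
 a=\gamma L,\quad \theta=\frac1n,\quad r=1-\theta,\quad
 \beta=1-\frac\theta2,\quad \lambda=1-\frac{a\theta}2,\quad
 \eta=1-a\beta(1+ar).
\end{equation}
Note that $2\beta=1+r$. The margin $\eta$ is positive exactly when $a<a_n$,
and $\varphi<a_n\le a_3<0.79$.

\subsection{Normalization and notation}

Make the replacements
\begin{align*}
 f_i(x)&\leftarrow L^{-1}\bigl(f_i(x_\star+x)-f_i(x_\star)
                 -\ip{\nabla f_i(x_\star)}x\bigr),&
 x_t&\leftarrow x_t-x_\star,\\
 R(x)&\leftarrow L^{-1}\bigl(R(x_\star+x)-R(x_\star)
                 +\ip{\nabla f(x_\star)}x\bigr),&
 g_t[i]&\leftarrow L^{-1}\bigl(g_t[i]-\nabla f_i(x_\star)\bigr).
\end{align*}
They preserve \eqref{eq:saga}, with $a$ in place of $\gamma$. Since
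$-\nabla f(x_\star)\in\partial R(x_\star)$, we may therefore assume
\begin{equation}
\label{eq:normal}
 L=1,\qquad x_\star=0,\qquad f_i\ge f_i(0)=0,\qquad R\ge R(0)=0 .
\end{equation}
We do so everywhere except in statements that display $L$ explicitly.

Subscripts on iterates denote time, and brackets denote table entries or
coordinates. We often drop the time index, write $i$ for $i_t$, and mark the
next value by a superscript $+$. Let $\E_t$ be the expectation given
$i_0,\dots,i_{t-1}$. For an adapted quantity $X$, put $\Delta X=X^+-X$ and
$\D X=\E_t\Delta X$. The Euclidean norm is $|\cdot|$. For tables we write
\[
 \bar p=\frac1n\sum_jp[j],\qquad
 \ip pq=\frac1n\sum_j\ip{p[j]}{q[j]},\qquad \|p\|^2=\ip pp,
\]
and we identify a vector with the corresponding constant table. The table of
current gradients is $h_t[j]=\nabla f_j(x_t)$.

\subsection{The orthogonal design}

Take $d=n$, $R=0$, and $f_i(x)=\frac12x[i]^2$. The table has the form
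$g[i]=\rho[i]e_i$ for a vector $\rho\in\R^n$, and $\chi=x-\rho$ measures its
staleness.

\begin{proposition}[Exact drift for orthogonal least squares]
\label{prop:orthogonal}
For this instance,
\begin{equation}
\label{eq:orthogonal}
 V=\Bigl|\chi+\frac{a\theta}2\rho\Bigr|^2+a\beta\lambda|\rho|^2
 \qquad\text{satisfies}\qquad \D V=-\theta\eta\,|\chi|^2 .
\end{equation}
Consequently, for every $n\ge3$ and $a\ge a_n$, there is a strongly convex
quadratic instance on which $\E|x_t|^2\not\to0$, for every $x_0\ne0$ and
either standard table. If $a>a_n$, then
$\limsup_t t^{-1}\log\E|x_t|^2>0$.
\end{proposition}

The proof is in Appendix~\ref{app:orthogonal}. The next two sections show that
this example is the worst case.

\section{Table and iterate identities}
\label{sec:identities}

The conditional variance of $v$ is at most $\|h-g\|^2$. Bounding this by
$2\|h\|^2+2\|g\|^2$ leads to the restriction $a<1/2$. That bound is tight only
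if every current gradient is the negative of its stored value, which would
force the gradients to change quickly in time. The first identity quantifies
this constraint.

We use two auxiliary tables. The table $q_t$ is refreshed in the same way as
$g_t$, but starts from $q_0=0$ in the normalized coordinates. The table $k_t$
is the exponential average
\[
 k^+=rk+\theta h,\qquad k_0=h_0 .
\]

\begin{lemma}[Random table versus averaged table]
\label{lem:table}
The function $\Psi_0=\|k-aq\|^2+a(1+ar)\|q\|^2$ satisfies
\begin{equation}
\label{eq:table}
 n\,\D\Psi_0+a\|h-q\|^2+2\beta\|k-h-aq\|^2
 =2a^2\beta\|h\|^2+2(1+ar)\ip h{h-k}.
\end{equation}
\end{lemma}

Thus staleness is controlled by the size of the gradients and by their
variation $\ip h{h-k}$. To bound these two terms, we average the iterates with
the same weights. Write the proximal step as $x^+=x-a(v+s^+)$, where
$s^+\in\partial R(x^+)$, and define
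\[
 y^+=ry+\theta x,\qquad G^+=rG+v,\qquad \sigma^+=r\sigma+\theta s^+,
 \qquad y_0=x_0,\quad G_0=\sigma_0=0 .
\]
Set $u=G+n\sigma$, $\delta=\Delta G$, and $\tau=s^+-\sigma$.

\begin{lemma}[Pathwise identities for the proximal step]
\label{lem:iterates}
At all times $y=x+au$. With
\[
 \Psi_1=a\beta|u|^2-\ip yu+a\ip\sigma u,\qquad
 \Psi_2=\frac{|x|^2}a-\frac{a\theta}2|u|^2-\ip\sigma x+a\ip\sigma u,
\]
every step satisfies
\begin{align}
 \ip v{x-y}+\ip\delta x+\ip{s^+}{x^+-y^+}+\ip\tau{x^+}
 &=a\beta\bigl(|\delta|^2-|\tau|^2\bigr)-\Delta\Psi_1,\label{eq:id1}\\
 2\ip vx+\theta\ip v{x-y}+2\ip{s^+}{x^+}+\theta\ip\tau{x^+}
 &=a\beta\bigl(|\delta|^2-|\tau|^2\bigr)-\Delta\Psi_2.\label{eq:id2}
\end{align}
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:identities}. Convexity bounds each
term on the left of \eqref{eq:id1} and \eqref{eq:id2} from below, up to
telescoping terms and a transient caused by the initial table.

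\section{Stability below the critical step}
\label{sec:stability}

A star denotes the convex conjugate. Since $f_i$ is convex and $1$-smooth, the
function $\psi_i=f_i^*-\frac12|\cdot|^2$ is closed and convex
\citep[Theorem~18.15]{bauschke2017}. This transformation also underlies smooth
convex interpolation \citep{taylor2017}. For a table $p$, let
$\psi(p)=\frac1n\sum_i\psi_i(p[i])$ and
$\psi^*(p)=\frac1n\sum_i\psi_i^*(p[i])$. Define the weights
\begin{equation}
\label{eq:weights}
 c_0=a^2\beta,\qquad c_2=2(1+ar),\qquad
 c_1=c_2-\theta c_0=2\lambda(1+a\beta),
\end{equation}
and the Lyapunov function
\begin{equation}
\label{eq:Phi}
\begin{split}
 \Phi={}&n\Psi_0+c_1\Psi_1+c_0\Psi_2
 +c_1n\bigl(\psi(q)+\tfrac12\|q\|^2\bigr)+c_2n\,\psi^*(y-k)\\
 &+(c_1+2c_0)R(x)+c_1(n-1)R(y)+c_2n\,R^*(\sigma).
\end{split}
\end{equation}
The effect of the initial table is recorded by $z=G-n\bar q$.

\begin{proposition}[Drift and coercivity]
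\label{prop:lyapunov}
For $0<a\le1$,
\begin{align}
 \D\Phi&\le-(1+a\beta)\,\eta\,\|h-q\|^2
 +a\beta(c_0+c_1)\bigl(\E_t|\delta|^2-\|h-q\|^2\bigr)+c_1\theta\ip zx,
 \label{eq:drift}\\
 \Phi&\ge\frac a9|x|^2-\frac{18}a|z|^2. \label{eq:coercive}
\end{align}
\end{proposition}

If the table starts at the gradients of the solution, then $z\equiv0$ and only
the first term of \eqref{eq:drift} remains. Its sign is set by the same margin
$\eta$ as in \eqref{eq:orthogonal}. For any other initial table, the remaining
terms are summable. We measure the error of a state by
\[
 \Ecal_t=|x_t-x_\star|^2+\frac nL\bigl(F(x_t)-F(x_\star)\bigr)
 +\frac1{L^2}\sum_{i=1}^n\bigl|g_t[i]-\nabla f_i(x_\star)\bigr|^2 .
\]
In normalized coordinates, this is $|x_t|^2+nF(x_t)+n\|g_t\|^2$.

\begin{proposition}[Finite total variance]
\label{prop:variance}
If $0<a<a_n$, then
$\sum_{t\ge0}\E\|h_t-g_t\|^2\le3400\,\Ecal_0/(a\eta^2)$.
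\end{proposition}

\begin{theorem}[Convergence on the whole stable range]
\label{thm:convergence}
There is an absolute constant $C$ with the following property. Let
$0<\gamma L<a_n$ and $K=C/(a\eta^2)$. On every instance with $n$ components:
\begin{enumerate}[label=(\roman*),leftmargin=*,nosep]
 \item $x_t$ converges almost surely to a minimizer of $F$;
 \item $\E F\bigl(\frac1T\sum_{t=1}^Tx_t\bigr)-F(x_\star)\le KL\Ecal_0/T$ for
 every $T\ge1$;
 \item if $F(x)-F(x_\star)\ge\frac\mu2|x-x_\star|^2$ for some $\mu>0$ and all
 $x$, then
 \[
  \E|x_t-x_\star|^2\le K\Ecal_0\exp\Bigl(-\frac t{K(n+L/\mu)}\Bigr).
 \]
\end{enumerate}
\end{theorem}

The proofs are in Appendix~\ref{app:stability}. Since $\eta\ge1-a-a^2$, the
factor $K$ is bounded independently of $n$ for each fixed $a<\varphi$. The
$O((n+L/\mu)\log(\Ecal_0/\epsilon))$ iteration complexity of SAGA therefore
extends to all these steps.

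\section{Almost-sure divergence above the threshold}
\label{sec:divergence}

Proposition~\ref{prop:orthogonal} concerns second moments. Its coordinates do
not interact, so the growth may be carried by rare paths. Indeed, at $a=a_n$
the process $V_t$ is a nonnegative martingale, and is thus bounded almost
surely. To make growth typical, we let each refresh pass a small part of its
effect to every other sample.

Let $n$ be a power of two, and let $W$ be the normalized Sylvester--Hadamard
matrix. Thus $W=W^\top$, $W^2=I$, and all entries of $W$ have modulus
$n^{-1/2}$. Given $a>\varphi$, take $\varphi<b<\min\{a,1\}$ and
$0<\varepsilon\le\frac12$ with $b(1+\varepsilon)\le a$. Define
\begin{equation}
\label{eq:hadamard}
 B=b(I+\varepsilon W),\qquad A=(B/a)^{1/2},\qquad
 f_i(x)=\tfrac12(Ax)[i]^2,\qquad R=0 .
\end{equation}
Each $f_i$ is $1$-smooth because $|Ae_i|^2=B_{ii}/a\le1$, and $f$ is strongly
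convex. A standard table retains the form $g[i]=\rho[i]Ae_i$. With
$\chi=Ax-\rho$ and $w=(\chi,\rho)\in\R^{2n}$, SAGA becomes
\begin{equation}
\label{eq:linear}
 \chi^+=\chi-\chi[i]\,(I+B)e_i-\theta B\rho,\qquad
 \rho^+=\rho+\chi[i]\,e_i .
\end{equation}

\begin{lemma}[Logarithmic growth from every state]
\label{lem:cycle}
Fix $b$ as above. For every sufficiently small $\varepsilon>0$, there are
integers $T\ge2$ and $n_0$ such that the following holds for $n\ge n_0$. For
every unit vector $w_0$, there is a stopping time $\varsigma\in\{n,Tn\}$ with
$\E\log|w_\varsigma|\ge1$. Moreover, $|w^+|/|w|$ is bounded above and below by
positive constants.
\end{lemma}

The proof projects out the few large coordinates of $w_0$ and their images
under $W$. Within $n$ steps, the remaining directions acquire a fixed amount
of energy with probability bounded away from zero. That energy is driven by
many small refreshes, so its growth in expectation becomes growth with high
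probability.

\begin{theorem}[Almost-sure divergence for least squares]
\label{thm:divergence}
For every $a>\varphi$ and every sufficiently large power of two $n$, there is
an instance \eqref{eq:hadamard} on which
\[
 \limsup_{t\to\infty}\frac1t\log|x_t|>0\qquad\text{almost surely},
\]
for every $x_0\ne0$ and either standard table. On the same instance,
$\E x_t\to0$.
\end{theorem}

Appendix~\ref{app:divergence} proves both statements. Combining
Proposition~\ref{prop:orthogonal} with Theorems~\ref{thm:convergence}
and~\ref{thm:divergence} answers our question.

\begin{corollary}[Exact step-size limits]
\label{cor:exact}
SAGA converges almost surely on every instance if and only if
$0<\gamma L\le(\sqrt5-1)/2$. For fixed $n\ge3$, it converges in mean square on
every instance with $n$ components and strongly convex $F$ if and only if
$0<\gamma L<a_n$.
\end{corollary}

\section{Discussion}
\label{sec:discussion}

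We have located the stability limit of SAGA for smooth convex finite sums.
Orthogonal least squares is the worst case in mean square, and a weak coupling
of the same design makes the instability almost sure. Three questions remain.
First, the almost-sure threshold is exact uniformly over $n$, but for a single
fixed $n$ it may exceed $a_n$. Second, our variance bound scales as
$\eta^{-2}$, whereas \eqref{eq:orthogonal} gives $\eta^{-1}$ on the orthogonal
design. We have not optimized the rate constants, and the largest stable step
need not be the fastest. Third, our identities rely on all table entries being
refreshed at the same rate, and the drift bound is sharp for one sample per
step. The exact limits under importance sampling and mini-batching are open.

\appendix

\section{Proof for the orthogonal design}
\label{app:orthogonal}

\begin{proof}[Proof of Proposition~\ref{prop:orthogonal}]
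The dynamics are \eqref{eq:linear} with $B=aI$. Fix one coordinate, denote its
values again by $\chi$ and $\rho$, and put $\alpha=a\theta/2$. If this
coordinate is not sampled, then $\rho^+=\rho$ and
$\chi^++\alpha\rho^+=\chi-\alpha\rho$. If it is sampled, then
$\rho^+=\rho+\chi$ and $\chi^++\alpha\rho^+=-(a\beta\chi+\alpha\rho)$. Its
contribution to $\D V$ is therefore
\[
 r(\chi-\alpha\rho)^2+\theta(a\beta\chi+\alpha\rho)^2-(\chi+\alpha\rho)^2
 +\theta a\beta\lambda(2\rho\chi+\chi^2).
\]
The coefficient of $\rho^2$ vanishes. The coefficient of $\chi\rho$ is
$-4\alpha\beta+2\theta a\beta(\alpha+\lambda)=0$, since $\alpha+\lambda=1$.
The coefficient of $\chi^2$ is
$\theta(-1+a\beta(a\beta+\lambda))=-\theta\eta$, since $a\beta+\lambda=1+ar$.
This proves \eqref{eq:orthogonal}.

Now let $a\ge a_n$. If $a>1$, dividing the losses by $a$ preserves
$1$-smoothness and gives the dynamics with $a=1$. We may thus assume $a\le1$,
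so that $V$ is positive definite in $(x,\rho)$. Then $\E V_t\ge V_0>0$. Also,
\begin{equation}
\label{eq:rho-average}
 \E|\rho_{t+1}|^2=r\,\E|\rho_t|^2+\theta\,\E|x_t|^2 .
\end{equation}
Hence $\E|x_t|^2\to0$ would force $\E V_t\to0$, which is impossible.

If $a>a_n$, solving the first equation of \eqref{eq:linear} for $\rho$ gives
$V_t\le C_n(|\chi_t|^2+|\chi_{t+1}|^2)$ for some constant $C_n$. By
\eqref{eq:orthogonal}, $\E V_{t+2}\ge(1+\theta|\eta|/C_n)\E V_t$. By
\eqref{eq:rho-average}, $\E V_t$ is at most a constant times
$|\rho_0|^2+\max_{s\le t}\E|x_s|^2$. This maximum therefore grows
exponentially.
\end{proof}

\section{Proofs of the table and iterate identities}
\label{app:identities}

\begin{proof}[Proof of Lemma~\ref{lem:table}]
Rewrite $\Psi_0=(1-a)\|k\|^2+a\|k-q\|^2+2a^2\beta\|q\|^2$. Given the past,
$k^+$ is deterministic, and $q^+[j]$ equals $h[j]$ with probability $\theta$
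and $q[j]$ otherwise. Thus $k^+[j]-q^+[j]$ has mean $r(k[j]-q[j])$ and
variance $r\theta|h[j]-q[j]|^2$. It follows that
\begin{align*}
 n\,\D\|k\|^2&=2\ip h{h-k}-2\beta\|h-k\|^2,\\
 n\,\D\|k-q\|^2&=r\|h-q\|^2-2\beta\|k-q\|^2,\\
 n\,\D\|q\|^2&=\|h\|^2-\|q\|^2 .
\end{align*}
Consequently,
\begin{align*}
 n\,\D\Psi_0={}&2(1-a)\ip h{h-k}+ar\|h-q\|^2+2a^2\beta\|h\|^2\\
 &-2\beta\bigl[(1-a)\|h-k\|^2+a\|k-q\|^2+a^2\|q\|^2\bigr].
\end{align*}
Expanding $k-q=(k-h)+(h-q)$ shows that the bracket equals
\[
 \|k-h-aq\|^2+a\|h-q\|^2-2a\ip h{h-k}.
\]
Substituting this and using $2\beta=1+r$ gives \eqref{eq:table}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:iterates}]
Put $m=v+s^+$. Then $u^+=ru+m$ and $y^+-x^+=r(y-x)+am$, so $y-x=au$ by
induction. With $\zeta=\delta+\tau$, we have
\[
 \Delta u=\zeta,\qquad m=\zeta+\theta u,\qquad \Delta x=-am,\qquad
 \Delta y=-a\theta u,\qquad \Delta\sigma=\theta\tau .
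\]
Both identities contain the quantity $X=\ip{s^+}\zeta+\ip\tau m$. Since
$s^+=\sigma+\tau$,
\begin{equation}
\label{eq:X}
 X=2\ip\tau\zeta+\ip\sigma\zeta+\theta\ip\tau u
  =2\beta\ip\tau\zeta+\Delta\ip\sigma u .
\end{equation}
We also use $2\ip u\zeta=\Delta|u|^2-|\zeta|^2$ and
$|\zeta|^2-2\ip\tau\zeta=|\delta|^2-|\tau|^2$.

The left side of \eqref{eq:id1} equals $\ip\zeta x-a\ip mu-aX$. Moreover,
$\Delta\ip yu=\ip x\zeta+ar\ip u\zeta-a\theta|u|^2$. Hence
\[
 \ip\zeta x-a\ip mu=\Delta\ip yu-2a\beta\ip u\zeta
 =\Delta\ip yu-a\beta\,\Delta|u|^2+a\beta|\zeta|^2 .
\]
Together with \eqref{eq:X}, this proves \eqref{eq:id1}.

For \eqref{eq:id2}, add the three relations
\begin{align*}
 2\ip vx+2\ip{s^+}{x^+}&=2\ip mx-2a\ip{s^+}m,\\
 \theta\ip v{x-y}&=-a\theta\ip mu+a\theta\ip{s^+}u,\\
 \theta\ip\tau{x^+}&=\Delta\ip\sigma x+a\ip\sigma m .
\end{align*}
The sum is $2\ip mx-a\theta\ip mu+\Delta\ip\sigma x-aX$. Finally,
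\[
 2\ip mx-a\theta\ip mu=-\frac{\Delta|x|^2}a+a\ip m\zeta
 =-\frac{\Delta|x|^2}a+\frac{a\theta}2\Delta|u|^2+a\beta|\zeta|^2 .
\]
Using \eqref{eq:X} again proves \eqref{eq:id2}.
\end{proof}

\section{Proofs of the stability results}
\label{app:stability}

By \eqref{eq:normal}, $0\le f_i\le\frac12|\cdot|^2$. Hence $\psi$, $\psi^*$,
$R$, and $R^*$ are nonnegative and vanish at zero. Since
$x\in\partial f_j^*(h[j])$, we have, for the inner product on tables,
\begin{equation}
\label{eq:subgradients}
 x-h\in\partial\psi(h),\qquad h\in\partial\psi^*(x-h),\qquad
 \psi^*(x-h)=f(x)-\tfrac12\|h\|^2 .
\end{equation}
In particular, $\|h\|^2\le2f(x)$. Every term of \eqref{eq:Phi} is finite.
Indeed, the entries of $q$ are gradients or zero, and $y-k$, $y$, and $\sigma$
are convex combinations of points in the respective domains. At each time
there are finitely many outcomes, so all expectations exist.

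For $n\ge3$ and $a\le1$, we have $\beta,\lambda\in[\frac56,1]$, $c_0\le a$,
$c_2\ge2$, and $2\lambda\le c_1\le c_2\le4$. We will also use
\begin{equation}
\label{eq:weight-identities}
 a+\lambda=1+a\beta,\qquad a+\frac{c_1}2=(1+a\beta)^2-a^2\beta .
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:lyapunov}]
\emph{Drift.} The relations \eqref{eq:subgradients} give
\begin{align*}
 \ip hx&=\|h\|^2+\psi(h)+\psi^*(x-h)\ \ge\ \|h\|^2,\\
 \ip{h-q}x&\ge\ip{h-q}h+\psi(h)-\psi(q)
  \ =\ \tfrac12\|h-q\|^2+n\,\D\bigl(\psi(q)+\tfrac12\|q\|^2\bigr),\\
 \ip h{x-y}&\ge\ip h{h-k}+\psi^*(x-h)-\psi^*(y-k)
  \ \ge\ \ip h{h-k}+n\,\D\psi^*(y-k).
\end{align*}
The last step uses convexity and $y^+-k^+=r(y-k)+\theta(x-h)$. Similarly,
$s^+\in\partial R(x^+)$ and $x^+\in\partial R^*(s^+)$ give
\begin{align*}
 \ip{s^+}{x^+}&\ge R(x^+)\ \ge\ \Delta R(x),\\
 \ip{s^+}{x^+-y^+}&\ge R(x^+)-R(y^+)\ \ge\ \Delta\bigl(R(x)+(n-1)R(y)\bigr),\\
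 \ip\tau{x^+}&\ge R^*(s^+)-R^*(\sigma)\ \ge\ n\,\Delta R^*(\sigma),
\end{align*}
where the middle line uses $nR(y^+)\le(n-1)R(y)+R(x)$.

Add $c_1$ times \eqref{eq:id1} to $c_0$ times \eqref{eq:id2}, and discard the
term $-|\tau|^2$. Since $c_1+\theta c_0=c_2$, we get
\begin{multline*}
 2c_0\ip vx+c_1\ip\delta x+c_2\ip v{x-y}
 +2c_0\ip{s^+}{x^+}+c_1\ip{s^+}{x^+-y^+}+c_2\ip\tau{x^+}\\
 \le a\beta(c_0+c_1)|\delta|^2-\Delta(c_1\Psi_1+c_0\Psi_2).
\end{multline*}
Here $\E_tv=\bar h$ and $\E_t\delta=\bar h-\theta G=\bar h-\bar q-\theta z$.
Taking conditional expectations and inserting the six inequalities yields
\[
 \D(\Phi-n\Psi_0)+2c_0\|h\|^2+c_2\ip h{h-k}+\frac{c_1}2\|h-q\|^2
 \le a\beta(c_0+c_1)\E_t|\delta|^2+c_1\theta\ip zx .
\]
By Lemma~\ref{lem:table},
$2c_0\|h\|^2+c_2\ip h{h-k}\ge n\,\D\Psi_0+a\|h-q\|^2$. This proves
\eqref{eq:drift}, because \eqref{eq:weights} and \eqref{eq:weight-identities}
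imply
\[
 a+\frac{c_1}2-a\beta(c_0+c_1)
 =(1+a\beta)\bigl(1+a\beta-a^2\beta-2a\beta\lambda\bigr)=(1+a\beta)\eta .
\]

\emph{Coercivity.} Since $2\lambda\le c_1\le c_2$, the Fenchel--Young
inequality and $n\bar q=u-n\sigma-z$ give
\[
 c_1n\,\psi(q)+c_2n\,\psi^*(y-k)\ge2\lambda n\ip q{y-k}
 =2\lambda\ip{u-n\sigma-z}y-2\lambda n\ip qk .
\]
Insert this into \eqref{eq:Phi}. Apart from $-2\lambda\ip zy$, the resulting
terms fall into three groups.

By \eqref{eq:weight-identities}, the terms in $(k,q)$ sum to
\[
 n\Bigl(\Psi_0+\frac{c_1}2\|q\|^2-2\lambda\ip qk\Bigr)
 =n\bigl(\|k-(1+a\beta)q\|^2+a^2\beta\|q\|^2\bigr)\ge0 .
\]

Put $c_3=2\lambda n-c_0-c_1$. Using $au=y-x$, the terms involving $\sigma$ or
$R$ sum to
\[
 (c_1+2c_0)\bigl(R(x)-\ip\sigma x\bigr)+c_1(n-1)R(y)-c_3\ip\sigma y
 +c_2n\,R^*(\sigma).
\]
We have $c_3\ge0$, because $2\lambda n=2n-a\ge5\ge c_0+c_1$. Also
$c_3\le c_1(n-1)$, and $c_3+c_1+2c_0=2n-a+c_0\le c_2n$. Two applications of
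Fenchel--Young therefore show that this group is nonnegative.

The remaining terms sum to
\[
 a\beta|x|^2-(c_1-2\lambda)\ip yu
 +a\beta\Bigl(c_1-\frac{a^2\theta}2\Bigr)|u|^2
 =a\beta\Bigl(|x-\lambda u|^2
 +\Bigl(\lambda^2-\frac{a^2\theta}2\Bigr)|u|^2\Bigr),
\]
where we used $c_1-2\lambda=2\lambda a\beta$ and $c_1-2\lambda a=2\lambda^2$.
Here $\lambda^2-a^2\theta/2\ge\frac{25}{36}-\frac16>\frac12$. Let
$Z=|x-\lambda u|^2+\frac12|u|^2$. By Cauchy--Schwarz, $|x|^2\le3Z$ and
$|y|^2\le9Z$. Therefore
\[
 \Phi\ge\frac{5a}6Z-6|z|\sqrt Z\ge\frac a3Z-\frac{18}a|z|^2,
\]
which implies \eqref{eq:coercive}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:variance}]
Let $p=g-q$. The entry $p_t[j]$ equals $g_0[j]$ until $j$ is first sampled and
is zero afterwards. Hence $\E\|p_t\|^2=r^t\|g_0\|^2\le\theta r^t\Ecal_0$.
Comparing the recursions for $G$ and $n\bar q$ gives
\[
 z^+=rz+(\bar p-p[i]),\qquad z_0=0,\qquad \delta=h[i]-q[i]+\Delta z .
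\]
The terms $\bar p-p[i]$ are martingale differences with conditional second
moment at most $\|p\|^2$. Thus, for $t\ge1$,
\[
 \E|z_t|^2\le\theta\Ecal_0\sum_{s<t}r^{2(t-1-s)+s}\le r^{t-1}\Ecal_0 .
\]
Since $1-\sqrt r\ge\theta/2$ and
$\E|\Delta z_t|^2\le\theta^2\E|z_t|^2+\E\|p_t\|^2$, it follows that
\begin{equation}
\label{eq:z-sums}
 \theta\sum_t\bigl(\E|z_t|^2\bigr)^{1/2}\le2\sqrt{\Ecal_0},\qquad
 \sum_t\E|\Delta z_t|^2\le2\Ecal_0 .
\end{equation}

Young's inequality gives
$\E_t|\delta|^2\le(1+\frac\eta{10})\|h-q\|^2+\frac{11}\eta\E_t|\Delta z|^2$.
As $a\beta(c_0+c_1)\le5$, the drift bound \eqref{eq:drift} becomes
\begin{equation}
\label{eq:drift-simple}
 \D\Phi\le-\frac\eta2\|h-q\|^2+\frac{55}\eta\E_t|\Delta z|^2+4\theta|z||x| .
\end{equation}
At time zero, \eqref{eq:subgradients} and $2\le c_2\le4$ give
\[
 \Phi_0=n\|h_0\|^2+a\beta|x_0|^2+c_2n\bigl(f(x_0)-\tfrac12\|h_0\|^2\bigr)
 +(c_1n+2c_0)R(x_0)\le5\Ecal_0 .
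\]

Fix a horizon $T$ and let $M=\max_{t\le T}\E|x_t|^2$. Sum
\eqref{eq:drift-simple} and use \eqref{eq:coercive} and \eqref{eq:z-sums}. For
every $t\le T$, we obtain
\[
 \frac a9\E|x_t|^2+\frac\eta2\sum_{s<t}\E\|h_s-q_s\|^2
 \le\Bigl(5+\frac{18}a+\frac{110}\eta\Bigr)\Ecal_0+8\sqrt{\Ecal_0M}
 \le\frac{421\,\Ecal_0}{a\eta}+\frac{aM}{18}.
\]
Maximizing over $t$ shows that $aM/18\le421\Ecal_0/(a\eta)$. Substituting this
back and letting $T\to\infty$ gives
$\sum_s\E\|h_s-q_s\|^2\le1684\,\Ecal_0/(a\eta^2)$. The claim follows from
$\|h-g\|^2\le2\|h-q\|^2+2\|p\|^2$ and $\sum_t\E\|p_t\|^2\le\Ecal_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:convergence}]
We start from the standard proximal estimate of \citet{xiao2014}, which we
rederive. Let $\xi=v-\nabla f(x)$, so that $\E_t\xi=0$ and
$\E_t|\xi|^2\le\|h-g\|^2$. Let $x'$ be any minimizer. Smoothness and convexity
give
\[
 F(x^+)\le\ip{\nabla f(x)+s^+}{x^+-x'}+\tfrac12|x^+-x|^2 .
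\]
Since $\nabla f(x)+s^+=(x-x^+)/a-\xi$ and $a\le1$, this implies
\[
 2aF(x^+)\le|x-x'|^2-|x^+-x'|^2-2a\ip\xi{x^+-x'} .
\]
The point $\prox_{aR}(x-a\nabla f(x))$ is determined by the past and lies
within distance $a|\xi|$ of $x^+$. Hence
\begin{equation}
\label{eq:fejer}
 \E_t|x^+-x'|^2+2a\,\E_tF(x^+)\le|x-x'|^2+2a^2\|h-g\|^2 .
\end{equation}
Take $x'=0$, sum, and apply Proposition~\ref{prop:variance}. For
$K_1=C_1/(a\eta^2)$, with an absolute constant $C_1\ge1$, we get
\begin{equation}
\label{eq:sums}
 \sup_t\E|x_t|^2\le K_1\Ecal_0,\qquad \sum_{t\ge0}\E F(x_t)\le K_1\Ecal_0 .
\end{equation}
Part (ii) now follows from Jensen's inequality.

For (i), we use the theorem of \citet{robbins1971}: if $X_t,Z_t\ge0$ are
adapted, $\E_tX_{t+1}\le X_t+Z_t$, and $\sum_tZ_t<\infty$ almost surely, then
$X_t$ has a finite limit almost surely. By \eqref{eq:fejer}, almost surely
$|x_t-x'|$ converges for every $x'$ in a countable dense set of minimizers,
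and hence for every minimizer. In particular, $(x_t)$ is bounded. By
\eqref{eq:sums}, $F(x_t)\to0$ almost surely. Lower semicontinuity shows that
any cluster point $x'$ is a minimizer, and for this point the limit of
$|x_t-x'|$ is zero.

For (iii), we pass from summability to exponential decay as in
\citet{datko1970}. Let $\kappa=L/\mu$, so that $|x|^2\le2\kappa F(x)$. The
relation $\E_t\|g^+\|^2=r\|g\|^2+\theta\|h\|^2$ gives
\[
 \sum_t\E\|g_t\|^2=n\|g_0\|^2+\sum_t\E\|h_t\|^2\le(1+2K_1)\Ecal_0 .
\]
Thus $\sum_t\E\Ecal_t\le M\Ecal_0$, where $M=\lceil4K_1(n+\kappa)\rceil$.
These bounds hold from every initial state, so the Markov property lets us
apply them at any time $s$. The tail sums $U_s=\sum_{t\ge s}\E\Ecal_t$
therefore satisfy $U_s\le M(U_s-U_{s+1})$, which gives
$U_s\le Me^{-s/M}\Ecal_0$. Likewise, $\E|x_t|^2\le K_1\E\Ecal_s$ for $s\le t$.
For $t\ge M$, averaging over $t-M\le s<t$ yields
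\[
 \E|x_t|^2\le K_1U_{t-M}/M\le eK_1e^{-t/M}\Ecal_0 .
\]
For $t<M$, the same bound follows from \eqref{eq:sums}. Taking $K=5K_1$
completes the proof.
\end{proof}

\section{Proofs of logarithmic growth and divergence}
\label{app:divergence}

Write \eqref{eq:linear} as a mean step plus a centered increment:
\begin{equation}
\label{eq:mean-noise}
 w^+=w+\theta Nw+J\xi,\qquad
 N=\begin{pmatrix}-(I+B)&-B\\ I&0\end{pmatrix},\quad
 J=\begin{pmatrix}-(I+B)\\ I\end{pmatrix},\quad
 \xi=\chi[i]e_i-\theta\chi .
\end{equation}
For any fixed matrix $H$ with $n$ columns,
\begin{equation}
\label{eq:noise-variance}
 \E_t|H\xi|^2=\theta\sum_j\chi[j]^2|He_j|^2-\theta^2|H\chi|^2 .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:cycle}]
\emph{Step 1: an expanding quadratic form.} For $\nu>0$, let
\[
 V(w)=|\chi|^2+b|\rho|^2-2\nu\ip\chi\rho,
\]
and let $V(\cdot,\cdot)$ be the associated symmetric bilinear form. At
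$\varepsilon=0$, we have $V(J\xi)=\Lambda_0|\xi|^2$ with
$\Lambda_0=(1+b)^2+b+2\nu(1+b)$, and
\[
 2V(w,Nw)+\Lambda_0|\chi|^2
 =(b^2+b-1+2\nu b)|\chi|^2+2\nu(1+b)\ip\chi\rho+2\nu b|\rho|^2 .
\]
Because $b^2+b-1>0$, we can fix $\nu$ so small that both this form and $V$ are
positive definite. A positive $\varepsilon$ changes $N$ and $J$ by
$O(\varepsilon)$ in operator norm, uniformly in $n$. Take $\alpha>0$ small and
put $\Lambda=\Lambda_0-3\alpha>0$. For every sufficiently small $\varepsilon$
and all $w$ and $\xi$, we then have
\begin{equation}
\label{eq:expanding}
 2V(w,Nw)\ge\alpha V(w)-\Lambda|\chi|^2,\qquad
 V(J\xi)\ge(\Lambda+2\alpha)|\xi|^2 .
\end{equation}
Fix such an $\varepsilon>0$. From now on, $c$ and $C$ denote positive
constants that depend only on $b$, $\nu$, $\alpha$, and $\varepsilon$, while
$C_T$ may also depend on $T$. None of them depends on $n$ or $w_0$, and $n$ is
taken sufficiently large.

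\emph{Step 2: crude bounds on the norm.} We have
$w^+=\tilde w-\theta(B\rho,0)$, where $\tilde w=w+\chi[i]Je_i$. Coordinate $i$
of the first block of $\tilde w$ is $-B_{ii}\chi[i]$, and $B_{ii}\ge b/2$.
Hence $|\chi[i]|\le C|\tilde w|$, and so $|w|\le C|\tilde w|$. For large $n$,
this gives $c\le|w^+|/|w|\le C$, which is the last claim of the lemma.
Moreover,
\[
 \bigl||w^+|^2-|w|^2\bigr|
 \le C\bigl(\chi[i]^2+(J^\top w)[i]^2+\theta|w|^2\bigr),
\]
and the right side has conditional mean at most $C\theta|w|^2$. The functions
$s\mapsto s^{\pm2}$ are Lipschitz on $[c^2,C^2]$, so
$\E_t|w^+|^{\pm4}\le(1+C\theta)|w|^{\pm4}$. Therefore
\begin{equation}
\label{eq:crude}
 \E|w_t|^4+\E|w_t|^{-4}\le2e^{Ct/n}.
\end{equation}

\emph{Step 3: small coordinates stay small.} Define
\[
 \omega[j]=\bigl(\chi[j],\rho[j],(W\chi)[j],(W\rho)[j]\bigr),\qquad
 S=\{j:|\omega_0[j]|>n^{-1/8}\},\qquad
 U=\sum_{j\notin S}|\omega[j]|^4 .
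\]
Since $\sum_j|\omega_0[j]|^2=2$, we have $|S|\le2n^{1/4}$ and
$U_0\le2n^{-1/4}$.

Write $\omega^+[j]=m+\zeta$, where $m=\E_t\omega^+[j]$. Because $W^2=I$, the
vector $m$ is a linear function of $\omega[j]$ alone, and
$|m|\le(1+C\theta)|\omega[j]|$. The vector $\zeta$ is a bounded linear
function of $(\xi[j],(W\xi)[j])$, which is the centered version of
$(\chi[j]\mathbf 1_{\{i=j\}},W_{ji}\chi[i])$. Since $W_{ji}^2=\theta$,
\[
 \E_t|\zeta|^2\le C\theta\bigl(|\omega[j]|^2+\theta|w|^2\bigr),\qquad
 \E_t|\zeta|^4\le C\theta\bigl(|\omega[j]|^4+\theta^2|w|^4\bigr).
\]
For centered $\zeta$, expansion gives
$\E_t|m+\zeta|^4\le|m|^4+8|m|^2\E_t|\zeta|^2+3\E_t|\zeta|^4$. Summing over
$j\notin S$ yields $\D U\le C\theta(U+\theta|w|^4)$. With \eqref{eq:crude},
this implies
\begin{equation}
\label{eq:small}
 \E U_t\le C_Tn^{-1/4}\qquad(t\le Tn).
\end{equation}

\emph{Step 4: removing the large coordinates.} Let $Q$ be the coordinate
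projection onto the complement of $S$. Let $\Pi$ be the orthogonal projection
onto the orthogonal complement of
$\operatorname{span}\{e_j,We_j:j\in S\}$. This span is invariant under $W$, so
$\Pi$ commutes with $B$. Also $\Pi=\Pi Q$.

A vector in the span has the form $p+Wp'$, with $p$ and $p'$ supported on $S$.
For large $n$,
$|\ip p{Wp'}|\le|S|n^{-1/2}|p||p'|\le\frac12|p||p'|$, and thus
$|p+Wp'|^2\ge\frac12|p'|^2$. For $j\notin S$, the square of coordinate $j$ of
$p+Wp'$ is at most $\theta|S||p'|^2$. Hence
$|\Pi e_j|^2\ge1-2\theta|S|$ for $j\notin S$. By \eqref{eq:noise-variance},
\[
 \E_t|\Pi\xi|^2\ge\theta\bigl(1-2\theta|S|-\theta\bigr)|Q\chi|^2 .
\]

Let $\Pi$ act on both blocks of $w$, and put $Y=V(\Pi w)$. Then
$\Pi w^+=\Pi w+\theta N\Pi w+J\Pi\xi$. Using \eqref{eq:expanding} and
$|\Pi\chi|\le|Q\chi|$, we obtain for large $n$
\begin{equation}
\label{eq:Y-drift}
 \D Y\ge\alpha\theta\bigl(Y+|Q\chi|^2\bigr).
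\end{equation}

The increments of $Y$ are small. Indeed,
\[
 \Delta Y=2\chi[i]\,V(\Pi w,J\Pi e_i)+\chi[i]^2\,V(J\Pi e_i)
 +O(\theta|w|^2).
\]
The first two terms vanish for $i\in S$. Furthermore,
$\sum_jV(\Pi w,J\Pi e_j)^2\le C|w|^2$, and $\chi[j]^2\le U^{1/2}$ for
$j\notin S$. Hence
$\E_t(\Delta Y)^2\le C\theta U^{1/2}|w|^2+C\theta^2|w|^4$. By
\eqref{eq:crude}, \eqref{eq:small}, and Cauchy--Schwarz,
\begin{equation}
\label{eq:Y-increments}
 \sum_{t<Tn}\E(\Delta Y_t)^2\le C_Tn^{-1/8}.
\end{equation}

\emph{Step 5: energy reaches the small coordinates.} The mean
$\E w_s=(I+\theta N)^sw_0$ splits along an eigenbasis of $W$. Each component
is an Euler discretization of one of the two planar systems
\[
 \dot\chi=-(1+b_\pm)\chi-b_\pm\rho,\qquad \dot\rho=\chi,\qquad
 b_\pm=b(1\pm\varepsilon)>0 .
\]
If $\chi$ vanishes on $[0,\frac12]$, then so does $\rho$. Therefore
$\int_0^{1/2}\chi^2$ is a positive definite form in the initial condition.
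Convergence of the Euler scheme and Jensen's inequality give, for large $n$,
\begin{equation}
\label{eq:observable}
 \theta\sum_{s<n/2}\E|\chi_s|^2\ge c .
\end{equation}

Next, $\chi_t=\E\chi_t+\sum_{s<t}H_{t-1-s}\xi_s$, where $H_\ell$ is the first
block of $(I+\theta N)^\ell J$. It has the form
$H_\ell=\pi_\ell I+\pi'_\ell W$, with $\pi'_0=-b\varepsilon$. For $\ell\le n$,
we have $|\pi'_\ell-\pi'_0|\le\|H_\ell-H_0\|_{\rm op}\le C\ell\theta$. There
is thus a constant $t_0\in(0,\frac14]$ such that
$|\pi'_\ell|\ge b\varepsilon/2$ for $\ell<t_0n$. All off-diagonal entries of
$H_\ell$ have modulus $|\pi'_\ell|n^{-1/2}$, so
$|QH_\ell e_j|^2\ge b^2\varepsilon^2/8$ for these $\ell$ and every $j$. By
\eqref{eq:noise-variance}, $\E|QH_\ell\xi_s|^2\ge c\theta\,\E|\chi_s|^2$.
Orthogonality of martingale differences and \eqref{eq:observable} now give
\[
 \theta\sum_{t<n}\E|Q\chi_t|^2
 \ge\theta\sum_{s<n/2}\ \sum_{\ell<t_0n}\E|QH_\ell\xi_s|^2\ge c .
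\]
By \eqref{eq:Y-drift}, $\E Y_n\ge2c_\star$ for a constant $c_\star>0$. By
\eqref{eq:crude}, $\E Y_n^2\le C$. The Paley--Zygmund inequality therefore
shows that the event $\mathcal A=\{Y_n\ge c_\star\}$ has probability at least
$p_\star>0$. Neither $c_\star$ nor $p_\star$ depends on $T$, $n$, or $w_0$.

\emph{Step 6: typical growth.} Iterating \eqref{eq:Y-drift} gives
\[
 Y_{Tn}\ge(1+\alpha\theta)^{(T-1)n}(Y_n+M),\qquad
 M=\sum_{t=n}^{Tn-1}(1+\alpha\theta)^{n-t-1}(Y_{t+1}-\E_tY_{t+1}).
\]
By \eqref{eq:Y-increments} and Chebyshev's inequality, the event
$\mathcal B=\{M<-c_\star/2\}$ has probability at most $C_Tn^{-1/8}$. On
$\mathcal A\setminus\mathcal B$, we have $\log|w_{Tn}|\ge cT-C$.

Set $\varsigma=Tn$ on $\mathcal A$, and $\varsigma=n$ otherwise. By
\eqref{eq:crude}, $\E\bigl|\log|w_n|\bigr|\le C$ and
$\E(\log|w_{Tn}|)^2\le C_T$. For large $T$, it follows that
\[
 \E\log|w_\varsigma|
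 \ge\bigl(p_\star-C_Tn^{-1/8}\bigr)(cT-C)-C-C_Tn^{-1/16}.
\]
Choosing first $T$ and then $n_0$ makes the right side at least one.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:divergence}]
Choose $\varepsilon$, $T$, and $n\ge n_0$ as in Lemma~\ref{lem:cycle}. Since
$x_0\ne0$, we have $w_t\ne0$ for all $t$. The dynamics are linear and the
indices are independent, so the lemma can be applied repeatedly to the
normalized current state. This gives stopping times
$0=\varsigma_0<\varsigma_1<\cdots$ with gaps at most $Tn$. The increments of
$\log|w_{\varsigma_j}|$ are bounded in absolute value by $CTn$ and have
conditional mean at least one. The strong law for bounded martingale
differences gives $\liminf_jj^{-1}\log|w_{\varsigma_j}|\ge1$ almost surely.
Between consecutive stopping times, $\log|w_t|$ changes by at most $CTn$.
Hence
\[
 \liminf_{t\to\infty}\frac1t\log|w_t|\ge\frac1{Tn}\qquad\text{almost surely}.
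\]
Each coordinate of $\rho_t$ is either an initial value or a coordinate of some
$Ax_s$ with $s<t$. Therefore
$|w_t|\le C_n(|\rho_0|+\max_{s\le t}|x_s|)$ for a constant $C_n$, which proves
the first claim. Finally, $\E x_{t+1}=(I-\theta B)\E x_t$, and the eigenvalues
of $\theta B$ lie in $(0,1)$. Hence $\E x_t\to0$.
\end{proof}

\end{document}
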